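# Tight Iteration Bounds for Ye's Potential Reduction Algorithm with Exact Line Searches and a Polynomially Bounded Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye's potential reduction algorithm with parameter $q\ge n+\sqrt n$ solves a linear program with $n$ variables and size $L$ in $O((q-n)L)$ iterations. Bertsimas and Luo proved that line searches do not improve this bound for $q=n+\sqrt n$, and left larger $q$ open. We show that, with exact line searches, the bound is tight for every $q$ between $n+\sqrt n$ and any fixed power of $n$. Our examples have feasible regions of bounded dimension and exist for every order of $L$ from $\log n$ to $\sqrt n$. Their starting points are not central, but satisfy the usual hypothesis of the upper bound. When $q-n$ is at least a large constant times $\sqrt n$, we also give examples with $L=\Theta(\log n)$ that start exactly on the central path. The lower bounds hold for Freund's variant as well.

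## 1 Introduction

The potential reduction algorithms of Ye [13] and Freund [7] depend on a parameter $q$, the weight given to the duality gap. Their guarantee of $O((q-n)L)$ iterations is best at $q=n+\sqrt n$. Larger values, such as $2n$ or $n^2$, are attractive because a line search can then take long steps. This raises two questions:

1. *Does the worst case really deteriorate as $q$ grows, when line searches are used?*
2. *If so, does it keep deteriorating once $q$ is much larger than the number of constraints?*

The closest earlier result is due to Bertsimas and Luo [5, Theorem 4]. They proved that Ye's algorithm with line searches can need $\Omega(\sqrt n\log\frac1\epsilon)$ iterations if $q\le n+\sqrt n$, and they conjectured that examples of this order exist for larger $q$. Their proof counts dual steps and does not cover Freund's variant.

Other lower bounds concern different algorithms. For Karmarkar's algorithm, Anstreicher [3] showed that exact line searches may gain only a constant in the potential at every step, and Powell [11] gave an example with $\Omega(n)$ iterations. Todd and Ye [12] obtained $\Omega(n^{1/3})$ for long step primal-dual methods. Deza, Nematollahi and Terlaky [6] and Mut and Terlaky [10] came close to $\sqrt n$ for path following methods. The exponential bound of Allamigeon et al. [1] also concerns path following, and it uses data of exponential length.

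We answer both questions affirmatively. For every fixed $C$ and all large $n$, we construct examples on which the algorithm with exact line searches needs
$$\Omega\Big(\min\Big\{(q-n+\sqrt n)\log\tfrac1\epsilon,\ n^C\Big\}\Big)$$
iterations, provided that $q\ge n$ and that $q$ and $1/\epsilon$ are at most $2^{\lfloor\sqrt n\rfloor}$. This gives the conjectured lower bound in that range. For polynomially bounded $q\ge n+\sqrt n$ it gives the exact order $\Theta((q-n)L)$. For instance, with $q=n^2$ the algorithm can need $\Omega(n^2)$ iterations to reduce the gap by a constant factor, even from the central path.

Several ingredients are borrowed. Slow motion along the boundary goes back to Megiddo and Shub [9] and to [11], and repeated constraints are used in [6]. Our long paths are related to deformed products [2] and to the folding construction of Ben-Tal and Nemirovski [4]. Keeping the slow parts of a counter occupied by frequent small changes resembles Friedmann's deceleration lane [8].

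Section 2 recalls the algorithm and Section 3 defines the examples. Section 4 proves the main theorem, Section 5 treats central starting points, and Section 6 discusses what remains open.

A prime denotes transposition, or the derivative of a function of one variable. The norm is Euclidean, $X=\mathrm{diag}(x)$, $e_n$ is the vector of ones, and $a^+=\max(a,0)$. We write $a\gtrsim b$ for $b=O(a)$, and $a\asymp b$ if both $a\gtrsim b$ and $b\gtrsim a$.

## 2 The Potential Reduction Algorithm

Consider the pair
$$(P)\ \ \min\{c'x: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b'y: A'y+s=c,\ s\ge0\},$$
where $A$ is $m\times n$ and the data are integers. As in [5], $L$ is the total bit length of $m+n$, the largest subdeterminant of $A$, and the largest entries of $b$ and $c$. The problem counts as solved when $x's\le2^{-2L}$. The potential function is
$$G(x,s)=q\log x's-\sum_j\log(x_js_j)=(q-n)\log x's+n\log n+\Psi(x,s),$$
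where $\Psi(x,s)=\sum_j\log\frac{x's}{nx_js_j}$ is nonnegative and vanishes on the central path.

**Algorithm $\mathcal A$.** Fix $0<\gamma<1$ and start from a strictly feasible pair. While $x's>\epsilon$, let $u$ be the orthogonal projection of $X\nabla_xG=\frac q{x's}Xs-e_n$ on the null space of $AX$, and do the following.

- If $\|u\|\ge\gamma$ *(primal step)*, replace $x$ by $x-tXu$, where $t>0$ minimizes $G$ on the feasible part of this ray.
- Otherwise *(dual step)*, replace $s$ by $\frac{x's}qX^{-1}(u+e_n)$.

**Theorem 1** [Ye [13], Freund [7]; see [5, Theorem 2]] *If $\gamma=0.22$ and $q\ge n+\sqrt n$, every iteration reduces $G$ by at least $0.02$. Hence, from a pair with gap $O(1)$ and $\Psi=O(\sqrt nL)$, Algorithm $\mathcal A$ solves $(P)$ in $O((q-n)L)$ iterations.*

Every iteration that we count has $\|u\|\ge1$. Our lower bounds therefore hold for every $\gamma$ and every form of the dual step, including Freund's.

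## 3 A family of linear programs with long paths

Fix an integer $C\ge1$. Implied constants depend only on $C$. After them we choose a large even integer $B$, and then we take $n$ large. The notation $O_B$ allows dependence on $B$.

Let $q\ge n$, and let $\ell$ be an integer with $\log_2q\le\ell\le\sqrt n$. Put
$$J=16C,\qquad H=12J,\qquad U=B^{25},\qquad M=\lceil n^{1/16}\rceil,\qquad \Lambda_j=HUM^{J-j}.$$
The objective is a variable $\eta$, and the constraint $\eta\ge0$ is repeated $N$ times. We put $\rho=q-N$, and we always choose $N$ so that $\rho\ge U\sqrt n$. Let $R$ be the least multiple of $HU$ that is at least $\rho$.

**Waves.** Let $\Phi$ be the convex piecewise linear function with $\Phi(2^{-j})=jR$ for $0\le j\le\ell+1$ and with breakpoints $2^{-1},\dots,2^{-\ell}$. We call $\phi=\Phi(\eta)$ the *phase*.

Let $T_0(\phi)=\phi$. For $1\le j\le J$, let $T_j(\phi)$ be the point of $[(2j-1)U,\ \Lambda_j-2jU]$ nearest to $\mathrm{dist}(\phi,2\Lambda_j\mathbb Z)$. This function is even, has period $2\Lambda_j$, and is constant within distance $(2j-1)U$ of each multiple of $\Lambda_j$. Hence $T_j\circ T_{j-1}=T_j$. On $[-\Lambda_{j-1},2\Lambda_{j-1}]$ we have
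$$T_j=T_j(-\Lambda_{j-1})+f_j^+-f_j^-,$$
where $f_j^+(\xi)$ is the sum of $(\xi-a)^+$ over the convex breakpoints $a$ in this interval, and $f_j^-$ is the same sum over the concave ones.

**Units.** A *unit* $i$ consists of a variable $z_i$, a convex function $f_i$ and an input $\xi_i$. There are $4J+1$ units called *gears*, numbered from $0$, and three called *timers*.

- Gear $0$ has function $\Phi$ and input $\eta$.
- For $\sigma\in\{0,1\}$ and $1\le j\le J$, gear $(\sigma,j,\pm)$ has function $f_j^\pm$ and input $w^\sigma_{j-1}$, where
$$w_0^\sigma=z_0+\sigma HU/2,\qquad w_j^\sigma=T_j(-\Lambda_{j-1})+z_{\sigma,j,+}-z_{\sigma,j,-}.$$
- The timers are indexed modulo 3 and have $f_i=0$.

The equations $z_i=f_i(\xi_i)$ define the *nominal path* $\bar z(\phi)$. On it $w_j^\sigma=T_j(\phi+\sigma HU/2)$ for $0\le\phi\le\Lambda_0/2$, and we use only such phases. The nominal value $\bar w(\phi)$ of $w=(w_J^0,w_J^1)$ has period $2HU$. It runs with speed $\asymp1$ around a convex octagon, a square with its four corners cut off.

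**Events.** Round $r$ is the phase interval $[rU,(r+1)U)$. A *turn*, or event of type 0, is a phase at which the nominal input of a gear crosses a breakpoint of its function. Turns occur only at phases $rU$, where modulo $H$

- $r\equiv0$ for gear $0$;
- $r\equiv6J\sigma\pm(2j-1)$ for gear $(\sigma,j,+)$;
- $r\equiv6J\sigma\pm2j$ for gear $(\sigma,j,-)$.

These residues are distinct. Let $\iota(r)$ be the gear with residue $r$, if there is one. It need not turn in round $r$, but no other gear can. No gear is both $\iota(r)$ and $\iota(r+1)$.

In each round we place further events, called *marks*. Each belongs to a unit and has a weight $\beta$.

| Type | Phase | Unit | $\beta$ |
|---|---|---|---|
| 1 | $rU+B^{19}$ | timer $r$ | $1$ |
| 2 | $rU+U/2$ | gear $\iota(r)$, if any | $B^{-14}$ |
| 3 | $(r+1)U-B^{24}-(i+1)B^{19}$ | each gear $i\ne\iota(r),\iota(r+1)$ | $B^{-14}$ |
| 4 | $(r+1)U-B^{24}$ | timer $r$ | $B^{-6}$ |

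The marks repeat with period $HU$, so a class $e$ of marks modulo $HU$ determines two points on the octagon. Let $h_e(w)$ be a rational affine function that vanishes at both, with gradient of norm between 1 and 2. The midpoint of the two points is within $U$ of $(HU/2,HU/2)$, so it is the center of a disc of radius $U$ inside the octagon. The line $h_e=0$ thus crosses the boundary at angles bounded away from zero, and
$$|h_e(\bar w(\phi))|\asymp\mathrm{dist}(\phi,e).\tag1$$

**The linear program.** We minimize $\eta$ subject to $n$ inequalities. These are the $N$ copies of $\eta\ge0$, some *auxiliary* inequalities chosen later, and the *unit inequalities*
$$z_i\ \ge\ f(\xi_i)+\sum_{e\in S}\beta_eh_e(w).\tag2$$
There is one inequality (2) for each unit $i$, each affine piece $f$ of $f_i$, and each set $S$ of mark classes of that unit. Their number is $O(M+\ell)$ and does not depend on $B$ or $R$.

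The variables $x_\nu$ of $(P)$ are the $n$ slacks. A positive vector $s$ is dual feasible exactly when $x's=\eta+\theta$ identically, for some constant $\theta$. We will choose $s$, the auxiliary inequalities and a threshold $\eta_*\ge2^{-\ell}$ so that the following hold.

**(A1)** $0<q\theta\le\rho\eta_*/B$.

**(A2)** If $\eta_*/2\le\eta\le5/4$ and $\|z-\bar z(0)\|\le M\rho\ell^2$, then the auxiliary slacks are positive and
$$\sum_{\nu\text{ auxiliary}}\Big(\rho^{-1}|\partial_\eta\log x_\nu|+M\|\nabla_z\log x_\nu\|\Big)\le1/U.$$

## 4 On the complexity of Algorithm $\mathcal A$ with line searches

We show that the algorithm spends one iteration on every event. The argument has three parts.

1. One inequality of each unit is nearly tight, and the search direction follows the edge that these inequalities define.
2. The line search stops just before the inequality belonging to the next event is violated.
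3. The small slacks grow appreciably only once per round, by a factor that a timer controls. The marks then make them small again.

Let $V_0<V_1<\cdots$ be the events from $V_0=B^{19}$ on, and define $\eta_k$ by $\Phi(\eta_k)=V_k$. In Propositions 1–5 we assume (A1) and (A2), and we fix $k\le n^C$ with $\eta_k\ge\frac34\eta_*$. Put
$$\lambda=V_{k+1}-V_k,\qquad v=\rho(1-\eta/\eta_k).$$
The phases $[V_k,V_{k+1}]$ correspond affinely to $0\le v\le\bar v$, where $\bar v\asymp\lambda$.

On this part of the nominal path, one inequality of each unit has the largest right side. We call it *basic* and denote its slack by $p_i$. Any other inequality of the unit is reached from it by crossing breakpoints of $f_i$ and by adding or deleting elements of $S$. Its slack therefore has the form
$$x_\nu=p_i+\sum_{e\in E_\nu}\beta_ey_e,\tag3$$
with one *term* for each change:

- $y_e=\pm h_e(w)$ for a mark class;
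- $y_e=\pm(\xi_i-a)$ and $\beta_e=1$ for a breakpoint $a$ of $f_j^\pm$;
- $y_e=\pm R(2^j\eta-1)$ and $\beta_e=1$ for the breakpoint $2^{-j}$ of $\Phi$.

The signs make the nominal values $\bar y_e(v)$ nonnegative on $[0,\bar v]$. We extend $\bar y_e$ affinely to all $v$.

Write $y_k,\beta_k$ for the term of event $k$, and $i_k$ for its unit. Consecutive events belong to different units. In passing from $k$ to $k+1$, the basic slack of unit $i_{k+1}$ is replaced by
$$x_+=p_{i_{k+1}}+\beta_{k+1}y_{k+1},$$
and $y_{k+1}$ changes sign.

The *near* terms are the mark terms, the first two breakpoints on each side of the basic piece of each $f_j^\pm$, and any breakpoint of $\Phi$ with $|2^j\eta_k-1|<1/4$. A nonbasic unit inequality is *near* if all its terms are near. There are $O(1)$ near inequalities. The other nonbasic unit inequalities and the auxiliary ones are *remote*.

**Proposition 1** *The pair $(v,p)$ is an affine coordinate system. For every near term, $\bar y_e'=O(1)$ and $\partial_vy_e=\bar y_e'+O(B^{-14})$, while $\partial y_e/\partial p_i$ is $O(1)$ for a gear and $0$ for a timer. If all gears have $p_i=O(B^{10})$, then*
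$$y_e=\bar y_e(v)+O(B^{11}+B^{-14}|v|).\tag4$$
*Moreover $\bar y_k'\asymp1$ and $-\bar y_{k+1}'\asymp1$. At a phase $\phi\in[V_k,V_{k+1}]$,*
$$\bar y_e\gtrsim\min\{U,\ \text{distance from }\phi\text{ to the events of }e\}.\tag5$$

**Proof**

Let $m_i(w)$ be the sum over $S$ in the basic inequality of unit $i$. Then $z_0$ equals an affine piece of $\Phi$ plus $p_0+m_0(w)$. Similarly, $w_j^\sigma$ equals an affine piece of $T_j$ evaluated at $w_{j-1}^\sigma$, plus the difference of the quantities $p_i+m_i(w)$ for its two gears.

The pieces of $T_j$ have slope $0$ or $\pm1$. For a gear, $m_i$ has gradient $O(B^{-14})$ and is $O(B^{11})$ on the octagon. For given $(v,p)$, these equations therefore express $w$ as the fixed point of an affine contraction with constant $O(B^{-14})$. This determines $z$ and gives the derivative estimates and (4).

For mark terms the remaining statements follow from (1). For $\Phi$ they follow from the formula for $y_e$. For $f_j^\pm$ they hold because $T_{j-1}$ has slope $\pm1$ except on its flat parts, where its value is at distance at least $U$ from every breakpoint of $T_j$. □

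Call a point *admissible* if $v$ is within $O(U/B)$ of $[0,\bar v]$, all $p_i$ are positive and $O(B^{18})$, and those of the gears are $O(B^{10})$.

**Proposition 2** *At an admissible point the remote slacks are positive. If $\partial$ is any partial derivative in the coordinates $(v,p)$, then*
$$\Big|\sum_{\nu\text{ remote}}\partial\log x_\nu\Big|=O(1/U),\qquad\sum_{\nu\text{ remote}}(\partial\log x_\nu)^2=O(1/U^2).\tag6$$
*The copies of $\eta$ also satisfy the second estimate, and*
$$\partial_v\big(q\log(\eta+\theta)-N\log\eta\big)=-1+O(1/B).\tag7$$

**Proof**

The function $f_j^\pm$ has two breakpoints in each period $2\Lambda_j$. An inequality that is $a\ge3$ breakpoints away from the basic one thus has slack $\frac12a^2\Lambda_j+O(a\Lambda_j)$, and this slack is $\asymp a^2\Lambda_j$. Its derivative is $\pm a\,\partial\xi_i+O(1)$, where the sign depends on the side and $\partial\xi_i=O(1)$. Hence
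$$\partial\log x_\nu=\pm\frac{2\,\partial\xi_i}{a\Lambda_j}+O\Big(\frac1{a^2\Lambda_j}\Big).$$
There are $\asymp M$ pieces on each side, and each occurs with the same sets $S$. The two harmonic sums therefore cancel up to $O(1)$, which proves (6) for these gears.

Gear $0$ has $O(\ell)$ remote inequalities. Each of its terms that is not near has $y_e\gtrsim\rho$ and $\partial y_e=O(y_e/\rho)$. Thus $\partial\log x_\nu=O(1/\rho)$, which suffices because $\ell/\rho\le1/U$.

The nominal path is $O(M)$-Lipschitz in the phase, so $z-\bar z(0)=O(M\rho\ell)$. Also $\partial z=O(M)$ and $|\partial\eta|\le1/\rho$. Hence (A2) covers the auxiliary inequalities.

Finally $\eta/\eta_k=1+O(U/\rho)$, so the copies of $\eta$ contribute $O(N/\rho^2)=O(1/U^2)$. The left side of (7) equals $-\frac{\eta_k}\eta\big(1-\frac{q\theta}{\rho(\eta+\theta)}\big)$, and (A1) applies. □

For $k=0$, let $\hat x$ be the point at which $y_0=B^{18}$ and the basic slacks are

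- $B^{10}$ for gear $0$ and $B^{-2}$ for the other gears;
- $1$, $B^6$ and $B^{-6}$ for timers $0$, $1$ and $2$.

An *entry point* is a point with the same $y_0$ whose basic slacks are within a factor 2 of these values. By Propositions 1 and 2 it is strictly feasible, and $1-\eta\asymp B^{19}/\rho$ there.

Start the algorithm at an entry point $x^0$. Step $k$ leads from $x^k$ to $x^{k+1}$, and its type is that of event $k$. For constants $\kappa_1,\kappa_2$ fixed below, we call the step *regular* if it has the following properties.

**(a)** $\|u^k\|\ge1$, and at $x^{k+1}$ the slack $x_+$ is within a factor $\kappa_1$ of $\beta_{k+1}$.

**(b)** Each $p_i$ changes by a factor in $[\frac12,2]$, with one exception. In a step of type 4, each $p_i$ with $i\ne i_k$ is multiplied by a number within a factor $\kappa_2$ of $B^{12}$.

**(c)** If event $k+1$ has type 4, the component of $u^{k+1}$ belonging to $x_+$ is at most $B^{-37/2}\|u^{k+1}\|$ in absolute value.

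Implied constants may now depend on $\kappa_1$ and $\kappa_2$. We check in Proposition 5 that this is not circular.

**Proposition 3** *Suppose that all steps before $k$ are regular. At $x^k$, let $P=y_k$ and let $\pi$ be the largest basic slack of a gear. Then:*

| Type | $P\asymp$ | $\lambda\asymp$ | $\pi$ |
|---|---|---|---|
| 0 | $B^{10}$ | $B^{19}$ | $O(1)$ |
| 1 | $B^{18}$ | $B^{25}$ | $O(B^{10})$ |
| 2 | $B^{14}$ or $B^{24}$ | $B^{25}$ | $O(B^{-2})$ |
| 3 | $B^{12}$ | $B^{19}$ | $O(B^{-2})$ |
| 4 | $B^6$ | $B^{24}$ | $O(B^{-2})$ |

*The point $x^k$ is admissible, with $v=O(\lambda/B)$. Every near term $e\ne k$ of a unit $i$ satisfies $y_e\gtrsim\max(B^{19},BP)$ and*
$$\frac{p_i}{\beta_ey_e}\Big(1+\frac\lambda{y_e}\Big)=O(1/B).\tag8$$

**Proof**

A round has $O(1)$ steps, exactly one of which has type 4. Consider the slacks on entering round $r$.

Gear $\iota(r)$ had its last mark in round $r-2$, so its slack is $\asymp B^{-14+24}=B^{10}$. Every other gear had a mark in round $r-1$ and has slack $\asymp B^{-2}$. A timer does not grow in its own step of type 4, so timers $r$, $r+1$ and $r+2$ have slacks of order $B^{18}$, $B^6$ and $B^{-6}$. An entry point agrees with this pattern just after the mark of type 1.

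Until the next step of type 4, a slack changes its order only at an event of its unit, where it becomes $\asymp\beta$. Since $\beta_kP$ is the old basic slack minus the new one, the table follows. In type 2 the first value occurs if the round began with a turn.

In every row, $P+B^{11}$ is $O(1/B)$ times the distance from $V_k$ to either neighboring event. By (4), $v=O(P+B^{11})$. Hence (5), taken at $V_k$, also holds for the actual values $y_e$ with $e\ne k$. This gives the stated lower bound.

We always have $p_i/\beta_e=O(B^{24})$. This proves (8) unless $e$ has an event within $U/4$ of $V_k$. In that case both events lie in one run of types $3,\dots,3,4,0,1$, with the turn possibly absent. The events of such a run belong to distinct units. If the event of $e$ is ahead, then $y_e\gtrsim\lambda\gtrsim B^{19}$ and $p_i/\beta_e=O(B^{18})$. If it is behind, then $y_e\gtrsim B^{19}$, $\lambda/y_e=O(B^6)$ and $p_i/\beta_e=O(B^{12})$. Both cases give (8). □

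Let $\Delta$ denote the rate of change along the direction $-X^ku^k$, and write $\Delta p_i=d_ip_i$.

**Proposition 4** *Under the same hypothesis, $\Delta v\asymp P^2$ and $\|u^k\|\asymp P$. If the type is not 4, then $d_i=O(\Delta v/(B\lambda))$ for all $i$. If the type is 4, then $d_i=1+O(1/B)$ for $i\ne i_k$, and $d_{i_k}=O(B^{-25/2})$.*

**Proof**

Let $g$ and $g_i$ be the vectors with entries $\partial_v\log x_\nu$ and $p_i\partial_{p_i}\log x_\nu$, where $\nu$ runs over all nonbasic inequalities. The normal equations for the projection that defines $u^k$ are
$$\begin{aligned}\|g\|^2\Delta v+\sum_j(g'g_j)d_j&=-\partial_vG,\\ (g'g_i)\Delta v+d_i+\sum_j(g_i'g_j)d_j&=-p_i\partial_{p_i}G.\end{aligned}\tag9$$

By (3), each near entry of $g$ is $O(1/P)$, and the entry with $E_\nu=\{k\}$ is $\asymp1/P$. Together with Proposition 2, this gives $\|g\|\asymp1/P$.

A near entry of $g_i$ has two parts. The first is $p_i/x_\nu$, and is present only if $\nu$ belongs to unit $i$. It is $O(1/B)$ by (8) and because $p_{i_k}\asymp\beta_k$. Its product with the corresponding entry of $g$ is $O\big(\sum_{e\in E_\nu}p_i/(\beta_ey_e^2)\big)$. The second part comes from the dependence of the terms on $p_i$, and is $O(\pi/P)$. Using (6) and (8), we obtain
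$$\|g_i\|=O(1/B),\qquad g'g_i=O\Big(\frac1{B\lambda}+\frac{\pi+\mathbf 1_{i=i_k}}{P^2}\Big).\tag{10}$$
The same estimates, with (7), show that every right side in (9) is $1+O(1/B)$.

We have $g_i'g_j=O(B^{-2})$ and $g'g_i=O(\|g\|/B)$. Eliminating the $d_i$ from (9) therefore gives
$$\Delta v=\frac{1+O(1/B)}{\|g\|^2},\qquad d_i=1-(g'g_i)\Delta v+O\Big(\frac{1+\max_j|g'g_j|\Delta v}B\Big).\tag{11}$$
In particular $d_i=O(P/B)$, so $\|u^k\|\asymp\|g\|\Delta v\asymp P$.

For types 0 to 3 the table gives $(1+\pi)/P^2=O(1/(B\lambda))$, and the claim follows from (10) and (11). For type 4, the quantity $(g'g_i)\Delta v$ is $O(B^{-2})$ if $i\ne i_k$ and $O(1)$ if $i=i_k$. This proves the claim for $i\ne i_k$. Property (c) of step $k-1$ gives $d_{i_k}=O(B^{6-37/2})$. □

**Proposition 5** *For suitable $\kappa_1,\kappa_2$ and large $B$, if all steps before $k$ are regular, then so is step $k$. It ends at $v=\bar v+O(\lambda/B)$.*

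**Proof**

We first locate the end of the feasible segment. Let $0\le t\Delta v\le2\bar v$. By Proposition 4, each $p_i$ changes by a factor $1+O(B^{-1/2})$, except that in type 4 those with $i\ne i_k$ change by a factor $1+t(1+O(1/B))$, where $t=O(B^{12})$. Thus the $p_i$ remain positive and $O(B^{18})$, and those of the gears remain $O(B^{10})$. In particular $\Delta p_i=O(\Delta v/B)$. Every near term therefore has $\Delta y_e=(\bar y_e'+O(1/B))\Delta v$.

Let $P_+$ be the entry for event $k+1$ in the $P$ column of the table. By (4),
$$x_+/\beta_{k+1}=\bar y_{k+1}(v)+O(P_++B^{11}).$$
The error is $O(1/B)$ times the distance from $V_{k+1}$ to either neighboring event. Since $x_+$ is affine in $t$, it vanishes at some $t^*$ where $v=\bar v+O(P_++B^{11})$, and
$$\Delta x_+=(1+O(1/B))\,\beta_{k+1}\bar y_{k+1}'\Delta v.$$

On $[0,t^*]$ the points are admissible and $y_k$ increases. By (4) and (5), every near term other than $y_k$ and $y_{k+1}$ stays $\gtrsim B^{19}$. A near slack that contains the term $k+1$, other than $x_+$ itself, equals $x_+$ plus such terms, so it is $\gtrsim B^5$. All slacks except $x_+$ are therefore positive on $[0,t^*]$, and the line search ranges over $0<t<t^*$.

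Every basic or near slack other than $x_+$ has $|\Delta x_\nu|/x_\nu(t)=O(\Delta v/B)$ on this interval. For basic slacks this follows from Proposition 4. For near slacks without the term $k+1$ it then follows from (3), and for the others from the bound $B^5$. With Proposition 2 we get
$$\frac1{\Delta v}\frac{dG}{dt}=-1+O(1/B)+(1+O(1/B))\frac{\beta_{k+1}|\bar y_{k+1}'|}{x_+(t)}.$$
The function $G$ decreases at $0$ and tends to infinity at $t^*$. So it has a minimizer, and every minimizer satisfies
$$x_+=(1+O(1/B))\,\beta_{k+1}|\bar y_{k+1}'|,\qquad t=(1+O(1/B))\,\bar v\|g\|^2.\tag{12}$$

For large $B$, the bounds on $|\bar y_{k+1}'|$, $\bar v/\lambda$ and $P\|g\|$ do not involve $\kappa_1$ or $\kappa_2$. The first equation of (12) thus fixes $\kappa_1$ and proves (a). In a step of type 4, the bounds on $P/B^6$ depend only on $\kappa_1$ and $C$, because no step of type 4 lies between the two timer marks of a round. The second equation then gives $t\asymp B^{12}$ with constants independent of $\kappa_2$. This fixes $\kappa_2$ and proves (b).

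For (c), event $k$ has type 3 and $\lambda\asymp B^{19}$. Put $\delta=(X^{k+1})^{-1}(x^{k+1}-x^k)$. This vector lies in the null space of $AX^{k+1}$, and the line search is exact, so $\delta'u^{k+1}=0$.

The entry of $\delta$ for $x_+$ has magnitude $\asymp B^{19}$. The other entries have total norm $O(1)$. For basic slacks this follows from (b), and for remote slacks and the copies of $\eta$ from Proposition 2. For near slacks, each term moves by $O(B^{19})$, and each except $y_{k+1}$ ends $\gtrsim B^{19}$. That exception is harmless, because $x_+>0$ and $\beta_{k+1}$ is the smallest weight in its unit. By the Cauchy–Schwarz inequality, the component in (c) is $O(B^{-19})\|u^{k+1}\|$. □

**Proposition 6** *Assume (A1) and (A2), and let $\eta_*\le\epsilon\le1/2$. From an entry point, Algorithm $\mathcal A$ needs $\Omega(\min\{(\rho/U)\log\frac1\epsilon,\ n^C\})$ iterations.*

**Proof**

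By induction, the steps are regular as long as $k\le n^C$ and $\eta>\epsilon$. Each is primal and multiplies $\eta$ by $1-O(U/\rho)$. Initially $\eta\ge3/4$, and the gap always exceeds $\eta$. □

To obtain integer data, use $\eta$ and the basic slacks for $k=0$ as coordinates. Multiply each remaining slack by a common denominator of its coefficients. Positive scalings of the variables affect neither $G$ nor the algorithm. We get $A=(A_1\ \ I)$, where $A_1$ has $4J+5$ columns. The unit inequalities have coefficients of $O_B(\ell)$ bits. If the auxiliary ones do too, then all subdeterminants are $2^{O_B(\ell)}$, and $L=O_B(\ell)$.

From now on $B$ is fixed in terms of $C$, and the constants in the theorems depend only on $C$.

**Theorem 2** *Fix an integer $C\ge1$ and let $n$ be large. Let $q\ge n$, and let $\ell$ be an integer with $\log_2q\le\ell\le\sqrt n$. There is a linear program with $n$ variables, $n-m=64C+5$ and $L=\Theta(\ell)$, and a strictly feasible pair with gap in $[\frac34,1]$ and $\Psi=O(\sqrt nL)$, with the following property. For $2^{-\ell}\le\epsilon\le\frac12$, Algorithm $\mathcal A$ started from this pair needs*
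$$\Omega\Big(\min\Big\{(q-n+\sqrt n)\log\tfrac1\epsilon,\ n^C\Big\}\Big)$$
*iterations.*

**Proof**

Take $N=n-U\lceil\sqrt n\rceil$, $\eta_*=2^{-\ell}$ and $\theta=4^{-\ell}$. Then $\rho\ge q-n+U\sqrt n$, and (A1) holds. Fill the remaining $n_a\ge1$ places with copies of the inequality
$$Y-\sum_{\nu\text{ unit}}x_\nu\ge0.$$
On the region in (A2), this sum and its gradient are $2^{O_B(\ell)}$. Hence (A2) holds for a suitable integer $Y=2^{\Theta(\ell)}$. Since $Y$ enters the right side $b$, we have $L=\Theta(\ell)$.

Start from $\hat x$. Let $s_\nu$ be $1/N$ for the copies of $\eta$, $\theta/Y$ for the unit inequalities, and $\theta/(n_aY)$ for the auxiliary ones. Then $x's=\eta+\theta$ identically, and the initial gap lies in $[\frac34,1]$.

The copies of $\eta$ contribute at most $N\theta/\eta\le1$ to $\Psi$. Each of the other $O_B(\sqrt n)$ variables contributes $O_B(\ell)$. Proposition 6 now gives the result. □

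If $q\le n^{C-1}$, the minimum is attained by its first term. With Theorem 1 we obtain

**Corollary 1** *Let $\gamma=0.22$ and $n+\sqrt n\le q\le n^{C-1}$. Then Algorithm $\mathcal A$ takes $\Theta((q-n)L)$ iterations to solve the examples of Theorem 2. With the parameter changed to $n+\sqrt n$, it solves the same examples, from the same pairs, in $O(\sqrt nL)$ iterations.*

## 5 On the complexity of Algorithm $\mathcal A$ from the central path

The pair in Theorem 2 is not central. With other auxiliary inequalities, a single line search from the central path reaches an entry point.

**Theorem 3** *Fix an integer $C\ge2$. There is a constant $C_0$ such that the following holds for large $n$ and $n+C_0\sqrt n\le q\le n^{C-1}$. There is a linear program with $n$ variables, $n-m=64C+5$ and $L=\Theta(\log n)$, and a pair on its central path with gap $2+o(1)$, from which Algorithm $\mathcal A$ needs $\Omega((q-n)\log\frac1\epsilon)$ iterations for $n^{-1/5}\le\epsilon\le\frac12$. For $\gamma=0.22$ it takes $\Theta((q-n)L)$ iterations to solve the problem.*

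**Proof**

Take $C_0=U$, $\ell=\lceil\log_2q\rceil$ and $\eta_*=n^{-1/5}$. There are $n_u\asymp M$ unit inequalities. We add $2n_u$ auxiliary ones, so $N=n-3n_u$ and $\rho\ge q-n$.

Let $(\hat\eta,\hat z)$ be the coordinates of $\hat x$, which depend only on the unit inequalities. Introduce coordinates $(\tau,\zeta)$ by
$$\eta=\hat\eta(1+\tau),\qquad z_0=\hat z_0+\zeta_0,\qquad z_i=\hat z_i+\tau RB^{-6}+\zeta_i\quad(i\ne0).$$
On the line $\zeta=0$, every $w_j^\sigma$ is constant. The slacks of the units $i\ne0$ increase with $\tau$ at rate $RB^{-6}$, and those of gear $0$ at rate at least $R$.

We start at $\tau=1$, $\zeta=0$. At this point, for each unit inequality, put
$$\delta_\nu=\partial_\tau\log x_\nu\in[0,1],\qquad a_\nu=\nabla_\zeta\log x_\nu=O_B(M/\rho).$$
For each $\nu$ we add the two inequalities
$$\begin{aligned}1+M^3(1-\tau)-(2+\delta_\nu/M^3)\,a_\nu'\zeta&\ge0,\\ 1+2M^3(1-\tau)+(1+\delta_\nu/M^3)\,a_\nu'\zeta&\ge0.\end{aligned}$$
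Their coefficients have $O_B(\log n)$ bits, so $L=\Theta(\log n)$.

On the region in (A2) we have $\tau\le1/3$ and $a_\nu'\zeta=O_B(M^2\ell^2)$. These slacks are therefore at least $M^3/2$. The sum in (A2) is $O_B(M/\rho)$, so (A2) holds.

At the starting point, the contributions of each unit inequality and its two companions cancel in both of the following sums:
$$\sum_\nu\nabla_\zeta\log x_\nu=0,\qquad\sum_\nu(\partial_\tau\log x_\nu)\nabla_\zeta\log x_\nu=0.\tag{13}$$
At the same point, put
$$\Sigma=\sum_\nu\partial_\tau\log x_\nu=\frac N2+\sum_{\nu\text{ unit}}\delta_\nu-3M^3n_u,\qquad\mu=\hat\eta/\Sigma.$$
By the first identity in (13), $s=\mu X^{-1}e_n$ is dual feasible, so the pair is central. It has $\theta=n\mu-2\hat\eta\asymp M^4/n$. Since $q/\rho\le2\sqrt n$, we get $q\theta/\rho=O(n^{-1/4})$, and (A1) holds. By (13), the first search direction lies along the line $\zeta=0$.

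On this line, the basic slack of timer 2 is $B^{-6}(1+R\tau)$. For $-1/R\le\tau\le1$ all other slacks are positive, and their contributions to $dG/d\tau$ are as follows.

- The other inequalities of the units $i\ne0$ contribute $O(RB^{-4})$. The basic and near ones have slack $\gtrsim B^{-2}$, and the reciprocals of the remote slacks sum to $O(1/U)$.
- Gear $0$ contributes $O(RB^{-10})$ from the first piece of $\Phi$, and $O(1)$ from each other piece.
- The auxiliary inequalities contribute $O(M^4)=o(\rho)$.

Hence
$$\frac1\rho\frac{dG}{d\tau}=\frac1{1+\tau}-\frac{1+o(1)}{1+R\tau}+O(1/B),\qquad -1/R<\tau\le1.$$
At $\tau=1$ this exceeds $1/3$, and $\sum_\nu(\partial_\tau\log x_\nu)^2\le n$. Thus $\|u\|\ge\rho/(3\sqrt n)>1$. The first step is primal and decreases $\tau$.

Every stationary point on the segment has $R\tau=O(1/B)$. There $y_0$ is unchanged, and the basic slacks are within a factor 2 of those of $\hat x$. The line search therefore ends at an entry point. Proposition 6 gives the lower bound, and Theorem 1 gives the upper bound. □

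## 6 Reflections

The examples of [5] are slow because each dual step achieves little. Ours are slow although the counted iterations include no dual step. The gears create a path with polynomially many edges. The marks keep the iterates close to it by repeatedly shrinking slacks that the search direction would otherwise release. An exact line search then gains only a bounded amount per iteration, as a fixed step is already guaranteed to do.

Theorem 2 also shows that Algorithm $\mathcal A$ is not polynomial if $q$ grows faster than every power of $n$ while $q\le2^{\lfloor\sqrt n\rfloor}$. We have not determined the exact order in that range.

Other questions remain. Our tight examples have $L=O(\sqrt n)$, and those that start on the central path have $L=\Theta(\log n)$. We do not claim tightness for larger $L$. The constants are enormous and say nothing about practical performance. Finally, the proof uses the exactness of the line search in (12) and in property (c). It would be interesting to know whether some other choice of step lengths along the same directions has a better worst case.
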